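# Fletcher–Reeves Momentum in Sparse Recovery: Divergence and a Correction with the Optimally Tuned Local Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a FISTA-like method of Hu, Lou, Wang, Yan, Yang and Ye, whose extrapolation coefficient is the Fletcher–Reeves ratio of gradients of the data term. On the lasso, the method can diverge doubly exponentially from the zero vector for every step size $\delta\le 1/L$. Near a nondegenerate solution, its worst-case speed is half that of plain soft thresholding. Both defects disappear when the ratio is formed from proximal residuals and capped at one. The corrected method has local rate $1-\sqrt{\delta\mu}+O(\delta\mu)$, where $\mu$ is the unknown curvature on the support of the solution. A companion rule attains exactly $1-\sqrt{\delta\mu}$, the rate of the best constant extrapolation. Neither needs restarts, eigenvalue computations or additional matrix products. The proof rests on a Lyapunov function for the direction of the residual, and it covers both $\ell_1$ and non-convex $\ell_1-\ell_2$ regularization.

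## 1 Introduction

Compressive sensing [7] recovers a vector $x\in\mathbb R^N$ with few significant entries from linear data $b\approx Ax$. The usual model is
$$\min_x\; F(x)=\lambda f(x)+g(x),\tag{1}$$
where $\lambda>0$, $g(x)=\frac12\|Ax-b\|^2$, and $f$ promotes sparsity. The choice $f(x)=\|x\|_1$ gives the lasso, and $f(x)=\|x\|_1-\|x\|_2$ is a common non-convex alternative [14]. We allow any continuous $f$ that is bounded below, and any convex $C^2$ function $g$ with $L$-Lipschitz gradient.

Many algorithms for (1) are built from the forward-backward map
$$T(y)=\operatorname{prox}\big(y-\delta\nabla g(y)\big),\qquad \operatorname{prox}(z)\in\arg\min_x\ \delta\lambda f(x)+\tfrac12\|x-z\|^2 .$$
Starting from $x_{-1}=x_0$, they iterate
$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=T(y_k).\tag{2}$$
The iterative soft-thresholding algorithm (ISTA) [6] takes $\beta_k=0$, and FISTA [3] uses a prescribed sequence that tends to one. Hu, Lou, Wang, Yan, Yang and Ye [9] proposed the Fletcher–Reeves (FR) coefficient
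$$\beta_k=\frac{\|\nabla g(x_k)\|^2}{\|\nabla g(x_{k-1})\|^2}.\tag{3}$$
They report clear gains over FISTA, but their theory concerns a different iteration, without a regularizer.

The vector $\nabla g$ in (3) generally does not vanish at the solution of (1), while it does vanish at least-squares solutions. We therefore ask whether (2)–(3) converges, and what the FR ratio should measure in order to accelerate a composite problem. The answer has three parts.

- The scheme (2)–(3) can diverge on the lasso, and reducing the step size need not help (Theorem 3).
- Near a nondegenerate solution, its worst-case convergence factor is the square root of that of ISTA (Theorem 2 and Corollary 1).
- A capped ratio of proximal residuals gives global convergence for convex $f$ and an explicit accelerated local rate. One version matches optimally tuned constant extrapolation exactly (Theorems 1 and 2).

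The last part is the main result. To our knowledge, this exact rate has not been proved before for an extrapolation rule for (1) that uses only residual norms.

Section 2 reviews earlier work and analyzes the recursion that arises for a single quadratic function. Section 3 treats the sum of two functions, with $\ell_1$ and $\ell_1-\ell_2$ as case studies. Section 4 concludes.

## 2 Minimizing a single function

We recall known rates and adaptive rules in Section 2.1. Section 2.2 gives the Lyapunov function, and Section 2.3 uses it to compute exact rates.

### 2.1 Literature review

Let $f=0$, let $g$ be quadratic with Hessian $H\succ0$, and let $\delta\le1/L$. The residuals $r_k=y_k-x_{k+1}$ of (2) satisfy
$$r_{k+1}=M\big(r_k+\beta_{k+1}(r_k-r_{k-1})\big),\qquad M=I-\delta H.\tag{4}$$
If $m$ is the largest eigenvalue of $M$, the convergence factor is $m$ for $\beta_k\equiv0$ and $\sqrt m$ for $\beta_k\equiv1$. The best constant coefficient and its factor are
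$$\beta^*=\frac{1-\sqrt{1-m}}{1+\sqrt{1-m}},\qquad \rho^*=1-\sqrt{1-m}.\tag{5}$$
Liang, Fadili and Peyré [13] showed that the same formulas govern composite problems once the active set is identified. In particular, FISTA is eventually slower than ISTA; see also [17].

The difficulty with (5) is that $m$ is unknown. For the lasso, Johnstone and Moulin [11] either compute an eigenvalue on the current support or use the adaptive restarts of [15]. Restart schemes [2, 8] and recent restart-free methods [4, 12] have global accelerated bounds, with a loss of a constant factor in the exponent. Cavalcanti, Lessard and Wilson [5] estimate the curvature online. They prove local acceleration for smooth problems, again up to a constant factor, under conditions on the spectrum and the starting point. Our results complement these bounds: they are asymptotic, but they identify the exact rate.

Fixed-step FR momentum was studied by Wang and Ye [18] in heavy-ball form. The quadratic estimate in [9, 18] assumes linearly independent residuals, so it covers at most $N$ iterations.

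Closest to our positive result is the work of X. Hu, Pollock, Xue and Zhu [10] on smooth problems. They write (5) as $\beta^*=\rho^*/(2-\rho^*)$ and replace $\rho^*$ by an observed ratio of norms of stacked residuals. They prove convergence to $\rho^*$ for an idealized version that uses exact spectral radii, and leave the implementable version for future work. The rule $\phi_{\rm opt}$ below is their formula, capped and applied to the ratio of two single residuals.

### 2.2 The normalized iteration

As in Akaike's analysis of steepest descent [1], we separate the direction of the residual from its length. Throughout Sections 2.2 and 2.3, $M$ is self-adjoint and positive semidefinite on a finite-dimensional real inner product space. Write $t_+=\max\{t,0\}$. On the compact set
$$\mathcal X=\{(u,w):\ \|u\|=1,\ w\perp u,\ \|w\|^2\le\tfrac13\}$$
define the continuous function
$$\Lambda(u,w)=\sqrt{1-\|w\|^2}\;\|M(u+w)\|-\langle w,M(u+w)\rangle_+ .$$
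It satisfies
$$\Lambda(u,w)\ge\big(\sqrt{2/3}-\sqrt{1/3}\,\big)\|M(u+w)\|.\tag{6}$$

Call $(u',w')$ a *successor* of $(u,w)\in\mathcal X$ if $M(u+w)\neq0$ and
$$u'=\frac{M(u+w)}{\|M(u+w)\|},\qquad w'=\eta\,(cu'-u),\qquad c=\langle u,u'\rangle,\qquad 0\le\eta\le\frac1{2-c}.$$
Then $w'\perp u'$ and $\|w'\|^2\le(1-c^2)/(2-c)^2\le\frac13$, so $(u',w')\in\mathcal X$. Thus a successor is a step of the power method followed by a limited extrapolation.

**Lemma 1.** *If $(u',w')$ is a successor of $(u,w)$, then $\Lambda(u',w')\ge\Lambda(u,w)$. Equality implies $w=0$, $u'=u$ and $Mu=\Lambda(u,w)\,u$.*

*Proof.* Put $z=u+w$, $z'=u'+w'$, $\sigma=\|Mz\|$ and $h=Mz'$. Further, let
$$a=\sqrt{1-\|w\|^2},\quad a'=\sqrt{1-\|w'\|^2},\quad p=\langle w,u'\rangle,\quad R=a-p_+,\quad d=1-c.$$
Then $0<R\le a\le1$, $\Lambda(u,w)=\sigma R$ and $\|w'\|^2=\eta^2d(2-d)$.

Since $M$ is self-adjoint and positive semidefinite, and $Mz=\sigma u'\ne0$,
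$$\langle z,h\rangle=\langle Mz,z'\rangle=\sigma,\qquad \langle z,Mz\rangle=\sigma(c+p)>0.\tag{7}$$
In particular $h\neq0$. Also $p^2\le(1-c^2)/3$, because $w\perp u$. Hence $c+p>0$ forces $c>-\frac12$, that is, $0\le d<\frac32$.

*Case 1: $\langle w',h\rangle\le0$.* Here $\Lambda(u',w')=a'\|h\|$ and $\langle z',h\rangle\le\|h\|$. The Cauchy–Schwarz inequality for the form $\langle\cdot,M\cdot\rangle$, together with (7), gives $\sigma^2\le\sigma(c+p)\|h\|$. Therefore
$$\sigma R\le(a-p_+)(c+p_+)\|h\|\le\frac{(a+c)^2}4\|h\|\le\Big(1-\frac d2\Big)^2\|h\|.$$
On the other hand,
$$a'^2\ge1-\frac{d(2-d)}{(1+d)^2}=\frac{1+2d^2}{(1+d)^2},\qquad (1+d)\Big(1-\frac d2\Big)^2=1-\frac{d^2(3-d)}4\le1 .$$
It follows that $\sigma R\le a'\|h\|$. Equality requires $a=1$ and $d=0$. In that case $w=0$, $u'=u$, $R=1$ and $Mu=\sigma u$.

*Case 2: $\langle w',h\rangle>0$.* Here $\eta>0$ and $d>0$. By (7),
$$\Lambda(u',w')-\Lambda(u,w)=a'\|h\|-\langle w'+Rz,h\rangle .$$
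Strict increase will follow from $\|w'+Rz\|^2+\|w'\|^2<1$.

We have $\|z\|^2=2-a^2$ and $\langle w',z\rangle=\eta\,(cp-d(2-d))$. Moreover $cp\le cp_+=(1-d)(a-R)$, since $p<0$ implies $c>0$. It is therefore enough to prove $E(\eta)<1$, where
$$E(\eta)=2\eta^2d(2-d)+2\eta R\big[(1-d)(a-R)-d(2-d)\big]+R^2(2-a^2).$$
The function $E$ is convex and $E(0)\le a^2(2-a^2)\le1$. So we only need to check the endpoint $\eta=1/(1+d)$. With $t=(1+d)Ra-(1-d)$, expansion gives
$$(1+d)^2\Big[1-E\Big(\frac1{1+d}\Big)\Big]=t^2+2d^2+2d(1+d)R\,(2-2R-d).\tag{8}$$

If $2-2R\ge d$, the right side is positive. Otherwise, put $\varepsilon=2(1+d)(1-R)$. From $Ra\ge R^2\ge2R-1$ we get $t\ge2d-\varepsilon$, and so
$$t^2\ge2dt-d^2\ge3d^2-2d\varepsilon.$$
The last term of (8) is now negative, and $R\le1$ shows that it is at least $2d\varepsilon-2d^2(1+d)$. Hence (8) is at least $d^2(3-2d)>0$. ∎

### 2.3 FR extrapolation

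For $\theta\ge0$ let $\bar\theta=\min\{\theta,1\}$. We consider two rules that turn a residual ratio into an extrapolation coefficient:
$$\phi_{\rm FR}(\theta)=\bar\theta^{\,2},\qquad \phi_{\rm opt}(\theta)=\frac{\bar\theta}{2-\bar\theta}.$$
They satisfy $\phi_{\rm FR}\le\phi_{\rm opt}\le\bar\theta$. We associate with them two increasing functions of $m\in[0,1)$:
$$\rho_{\rm FR}(m)=\frac{2m}{1+m+\sqrt{(1-m)(1+3m)}},\qquad \rho_{\rm opt}(m)=1-\sqrt{1-m}.$$
Below, $(\phi,\rho)$ stands for either pair. The next theorem allows an error term in (4), which will absorb the nonlinearity in Section 3.

**Theorem 1.** *Let $0\preceq M\prec I$. Suppose that nonzero vectors $r_k$ satisfy*
$$r_{k+1}=M\big(r_k+\phi(\theta_k)(r_k-r_{k-1})\big)+o(\|r_k\|),\qquad \theta_k=\frac{\|r_k\|}{\|r_{k-1}\|}.\tag{9}$$
*Then $\theta_k\to\rho(m)$ for some eigenvalue $m$ of $M$.*

*Proof.* Let $u_k=r_k/\|r_k\|$, $c_k=\langle u_{k-1},u_k\rangle$ and $\phi_k=\phi(\theta_k)$. Then
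$$q_k:=\frac{r_k+\phi_k(r_k-r_{k-1})}{\|r_k\|}=(1+\phi_k)(u_k-\tau_ku_{k-1}),\qquad \tau_k=\frac{\phi_k}{\theta_k(1+\phi_k)}.$$
The bound $\phi\le\phi_{\rm opt}$ gives $0\le\tau_k\le\frac12$. Hence $q_k=\nu_k(u_k+w_k)$, where
$$\nu_k=(1+\phi_k)(1-\tau_kc_k)\in[\tfrac12,3],\qquad w_k=\eta_k(c_ku_k-u_{k-1}),\qquad \eta_k=\frac{\tau_k}{1-\tau_kc_k}\le\frac1{2-c_k}.$$
So $(u_k,w_k)\in\mathcal X$, and (9) becomes
$$\theta_{k+1}u_{k+1}=\nu_kM(u_k+w_k)+o(1).\tag{10}$$
Consequently, if $(u,w,u',w')$ is a cluster point of $(u_k,w_k,u_{k+1},w_{k+1})$ with $\Lambda(u,w)>0$, then $(u',w')$ is a successor of $(u,w)$.

We claim that $\Lambda_k=\Lambda(u_k,w_k)$ converges. If not, choose a number $\ell>0$ strictly between its lower and upper limits that is not an eigenvalue of $M$. Then $\Lambda_k\ge\ell>\Lambda_{k+1}$ for infinitely many $k$. A cluster point along these indices has $\Lambda(u,w)\ge\ell\ge\Lambda(u',w')$. Lemma 1 forces equality throughout and $Mu=\ell u$, a contradiction.

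Let $m=\lim\Lambda_k$. If $m=0$, then $M(u_k+w_k)\to0$ by (6). Since $\|u_k+w_k\|\ge1$, zero is an eigenvalue, and (10) gives $\theta_k\to0=\rho(0)$.

If $m>0$, equality holds in Lemma 1 at every cluster point. Thus $m$ is an eigenvalue, $u_k-u_{k-1}\to0$, and $Mu_k-mu_k\to0$. As $\phi_k/\theta_k\le1$, we obtain $q_k=Z(\theta_k)u_k+o(1)$, where
$$Z(\theta)=1+\phi(\theta)-\phi(\theta)/\theta.$$
On $[0,1]$, $Z(\theta)$ equals $1-\theta+\theta^2$ for $\phi_{\rm FR}$ and $1/(2-\theta)$ for $\phi_{\rm opt}$. On $[1,\infty)$ it equals $2-1/\theta$ for both. So $Z$ is positive and $1$-Lipschitz, and
$$\theta_{k+1}=mZ(\theta_k)+o(1).$$
The contraction $mZ$ has the fixed point $\rho(m)$. Therefore $|\theta_{k+1}-\rho(m)|\le m|\theta_k-\rho(m)|+o(1)$, and the result follows. ∎

The theorem needs no assumption on the initial vectors or on gaps in the spectrum. The rate $\rho_{\rm opt}$ is exactly the optimal value in (5). The FR rule agrees with it to first order:
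$$\rho_{\rm FR}(1-a)=1-\sqrt a+\tfrac a2+O(a^{3/2})\qquad(a\to0).$$

## 3 Minimizing the sum of two functions

We return to (1) with $0<\delta<1/L$. We measure the residual $r_k=y_k-x_{k+1}$ by
$$s_k=\|r_k\|^2-2\delta\big[g(x_{k+1})-g(y_k)-\langle\nabla g(y_k),x_{k+1}-y_k\rangle\big].$$
Up to a factor $2\delta$, this is the slack in the backtracking test of [3]. It satisfies $(1-\delta L)\|r_k\|^2\le s_k\le\|r_k\|^2$. The *corrected scheme* is (2) with
$$\beta_0=\beta_1=0,\qquad \beta_{k+1}=\phi\big(\sqrt{s_k/s_{k-1}}\big)\quad(k\ge1).\tag{11}$$
For the FR rule this reads $\beta_{k+1}=\min\{1,s_k/s_{k-1}\}$. If $s_k=0$, then $x_{k+1}$ is a fixed point of $T$, and we keep the sequence constant from there on.

For least squares, $s_k=\|r_k\|^2-\delta\|Ar_k\|^2$, which is the quadratic form in the surrogate functional of [6]. If the vectors $Ax_k$ are stored, an iteration needs one product with $A$ and one with $A^{\mathsf T}$, as for ISTA.

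Call a fixed point $x^*$ of $T$ *regular* if two conditions hold:

1. The map $\operatorname{prox}$ is differentiable at $x^*-\delta\nabla g(x^*)$, with a symmetric positive semidefinite Jacobian $P$.
2. With $Q=I-\delta\nabla^2g(x^*)$, the matrix $M=PQ$ has spectral radius $m_*<1$.

Then $Q\succ0$, and $M$ is self-adjoint with $0\preceq M\prec I$ in the inner product $\langle u,v\rangle_Q=u^{\mathsf T}Qv$. Moreover,
$$T(x^*+e)=x^*+Me+o(\|e\|),\tag{12}$$
so $x^*$ is an isolated fixed point.

Write $e_k=x_k-x^*$. A run *terminates* if $e_k=0$ for all large $k$. Its *rate* is $\lim_k(\|e_k\|+\|e_{k-1}\|)^{1/k}$.

We use the following Perron-type theorem of Pituk [16]. If $\xi_{k+1}=(C+B_k)\xi_k$ for square matrices with $B_k\to0$, then either $\xi_k=0$ for all large $k$, or $\lim\|\xi_k\|^{1/k}$ exists and is the modulus of an eigenvalue of $C$.

**Theorem 2.** *Let $0<\delta<1/L$ and let $x^*$ be regular.*

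*(i) The corrected scheme converges to $x^*$ from every $x_0$ near $x^*$, and from every $x_0\in\mathbb R^N$ if $f$ is convex. If $\nabla g(x^*)\ne0$, the scheme (2)–(3) converges to $x^*$ from every $x_0$ near $x^*$.*

*(ii) If $\nabla g(x^*)\neq0$, every nonterminating run of (2)–(3) that converges to $x^*$ has rate $\sqrt m$ for some eigenvalue $m$ of $M$.*

*(iii) Every nonterminating run of the corrected scheme that converges to $x^*$ has rate $\rho(m)\le\rho(m_*)$ for some eigenvalue $m$ of $M$. Along this run, $\beta_k\to\phi(\rho(m))$.*

*Proof.* (i) For the local statements, put $v_k=y_k-x_k$, fix $0<\varepsilon<1-m_*$, and define a norm by
$$V(e,v)^2=\langle e,(I-M)e\rangle_Q+\langle v,Mv\rangle_Q+\varepsilon\|v\|_Q^2 .$$
Let $e'=M(e+v)$ and $v'=e'-e$. In a $Q$-orthonormal eigenbasis of $M$, each coordinate with eigenvalue $m$ satisfies
$$(1-m)e'^2+mv'^2=m\big[(1-m)e^2+mv^2\big],$$
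$$v'^2=\big(mv-(1-m)e\big)^2\le(1-m)e^2+mv^2.$$
Hence $V(e',v')^2\le(m_*+\varepsilon)V(e,v)^2$. By (12),
$$V(e_{k+1},v_{k+1})\le\max\{1,\beta_{k+1}\}\big(\sqrt{m_*+\varepsilon}+o(1)\big)V(e_k,v_k)$$
as $V(e_k,v_k)\to0$. Under (11), $\beta_{k+1}\le1$. Under (3), $\beta_{k+1}=1+o(1)$ because $\nabla g(x^*)\ne0$. In both cases $V$ contracts once it is small.

Now let $f$ be convex. The fixed points of $T$ are then the minimizers of $F$, and they form a convex set. So $x^*$ is the only minimizer, and $F$ has bounded level sets. The point $x_{k+1}$ minimizes the $\delta^{-1}$-strongly convex function
$$x\mapsto\lambda f(x)+g(y_k)+\langle\nabla g(y_k),x-y_k\rangle+\tfrac1{2\delta}\|x-y_k\|^2 .$$
Comparing with $x=x_k$ and using convexity of $g$ gives the standard energy inequality (cf. [3])
$$2\delta F(x_{k+1})+\|x_{k+1}-x_k\|^2+s_k\le2\delta F(x_k)+\beta_k^2\|x_k-x_{k-1}\|^2 .$$
Since $\beta_k\le1$, the iterates are bounded and $\sum s_k<\infty$. Thus $r_k\to0$. By continuity of $T$, every cluster point is a fixed point, and so $x_k\to x^*$.

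(ii) Here $\beta_k\to1$, so (12) gives
$$e_{k+1}=M(2e_k-e_{k-1})+o(\|e_k\|+\|e_{k-1}\|).$$
The vectors $\xi_k=(e_k,e_{k-1})$ are nonzero, and the error term can be written as $B_k\xi_k$ with matrices $B_k\to0$. The eigenvalues of the limiting matrix are the roots of $\zeta^2-2m\zeta+m=0$, where $m$ runs over the eigenvalues of $M$. These roots have modulus $\sqrt m$, and Pituk's theorem applies.

(iii) All norms in this part are $Q$-norms. Let $\hat e_k=y_k-x^*$, which tends to zero. By (12), $r_k=(I-M)\hat e_k+o(\|\hat e_k\|)$. So $\|r_k\|$ and $\|\hat e_k\|$ are comparable, and
$$(I-M)e_{k+1}=Mr_k+o(\|r_k\|).\tag{13}$$
Taylor's formula gives $s_k=(1+o(1))\|r_k\|^2$. With $\theta_k=\|r_k\|/\|r_{k-1}\|$, it follows that $\beta_{k+1}=\phi(\theta_k)+o(\bar\theta_k)$.

Apply $I-M$ to $\hat e_{k+1}=e_{k+1}+\beta_{k+1}(e_{k+1}-e_k)$, and use (13) at $k$ and $k-1$. Since $\phi(\theta_k)\le\bar\theta_k$ and $\bar\theta_k\|r_{k-1}\|\le\|r_k\|$, we obtain
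$$(I-M)\hat e_{k+1}=M\big(r_k+\phi(\theta_k)(r_k-r_{k-1})\big)+o(\|r_k\|).$$
In particular $\hat e_{k+1}=O(\|r_k\|)$, so the left side equals $r_{k+1}+o(\|r_k\|)$. This is (9).

Theorem 1 now gives $\theta_k\to\rho(m)$. Hence $\beta_k\to\phi(\rho(m))$ and $\|r_k\|^{1/k}\to\rho(m)$. The iterates have the same rate, because $e_{k+1}=O(\|r_k\|)$ and $r_k=O(\|e_k\|+\|e_{k-1}\|)$. ∎

Part (ii) is the slowdown known for FISTA [13, 17], caused here by the nonzero limit of $\nabla g(x_k)$. Capping (3) at one would restore convergence in the convex case, but the coefficient would still tend to one. The acceleration in (iii) comes from measuring a quantity that vanishes at $x^*$, in a norm for which $M$ is self-adjoint.

### 3.1 Convex $\ell_1$ minimization

Let $f=\|\cdot\|_1$, $g(x)=\frac12\|Ax-b\|^2$ and $L=\|A\|^2$. A minimizer $x^*\neq0$ with support $S$ is *nondegenerate* if $|\nabla_jg(x^*)|<\lambda$ for $j\notin S$ and $\mu:=\lambda_{\min}(A_S^{\mathsf T}A_S)>0$. The matrix $A$ itself may have a large null space.

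**Corollary 1.** *Let $x^*$ be nondegenerate and $0<\delta<1/L$. The corrected scheme converges to $x^*$ from every starting point. The largest rates among runs that converge to $x^*$ are as follows.*

| Coefficient | Largest rate |
|---|---|
| $\beta_k=0$ (ISTA) | $1-\delta\mu$ |
| gradient ratio (3) | $\sqrt{1-\delta\mu}$ |
| (11) with $\phi_{\rm FR}$ | $\rho_{\rm FR}(1-\delta\mu)=1-\sqrt{\delta\mu}+O(\delta\mu)$ |
| (11) with $\phi_{\rm opt}$ | $1-\sqrt{\delta\mu}$ |

*Proof.* Soft thresholding is affine near $x^*-\delta\nabla g(x^*)$, and $P$ is the coordinate projection onto $S$. The nonzero eigenvalues of $M$ are those of $I-\delta A_S^{\mathsf T}A_S$. Thus $x^*$ is regular with $m_*=1-\delta\mu$. Also $|\nabla_jg(x^*)|=\lambda$ on $S$, so $\nabla g(x^*)\ne0$. The upper bounds follow from (12) for ISTA and from Theorem 2 for the other rules.

For equality, let $e_0$ be a small eigenvector of $A_S^{\mathsf T}A_S$ for $\mu$, extended by zeros. The errors then stay on a line on which $M$ acts as multiplication by $m_*$. The run of (2)–(3) does not terminate, since its scalar recursion can be solved backwards. The corrected run does not terminate, since $r_1=m_*r_0$ and $r_{k+1}=m_*Z(\theta_k)r_k$. Applying the proof of Theorem 2 on this line gives $m=m_*$. For ISTA, $e_k=m_*^ke_0$. ∎

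For $\delta\mu=10^{-4}$, these rates amount to about 23,000 iterations per digit for ISTA, 46,000 for (3), and 230 for either corrected rule.

We next show that (2)–(3) need not converge. A run *blows up* if $\|x_k\|\ge\exp(c\,2^k)$ for some $c>0$ and all large $k$.

**Theorem 3.** *The scheme (2)–(3) blows up on the lasso in each of the following situations.*

*(i) The data $A,b,\lambda$ are arbitrary with $A^{\mathsf T}b\ne0$, the step satisfies $0<\delta<1/L$, and $x_0$ is sufficiently close to the least-squares solution $A^\dagger b$, with $\nabla g(x_0)\neq0$.*

*(ii) The data are $A=\frac12(I+vv^{\mathsf T})$ and $b=A\bar x$, where $\bar x=(105,1,\dots,1)\in\mathbb R^{26}$ and $v=\bar x/\|\bar x\|$. Further, $x_0=0$, $\delta=1/L$, and $\lambda>0$ is sufficiently small. This matrix has condition number $2$.*

*(iii) The data form a suitable fixed instance with a nondegenerate $1$-sparse minimizer, $x_0=0$, and $\delta$ is any number in $(0,1/L]$.*

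*Proof.* Write $H=A^{\mathsf T}A$, $g_k=\nabla g(x_k)$ and $\theta_k=\|g_k\|/\|g_{k-1}\|$, so that $\beta_k=\theta_k^2$. Soft thresholding subtracts a vector $\delta\lambda p_k$ with $\|p_k\|_\infty\le1$. Therefore
$$g_{k+1}=(I-\delta H)\big((1+\beta_k)g_k-\beta_kg_{k-1}\big)-\delta\lambda Hp_k.\tag{14}$$
If $\delta L\le\varepsilon<1$, the triangle inequality gives
$$\theta_{k+1}\ge(1-\varepsilon)(1-\theta_k+\theta_k^2)-\frac{\varepsilon\lambda\sqrt N}{\|g_k\|}.\tag{15}$$
Since $\|g_k\|\le L\|x_k\|+\|A^{\mathsf T}b\|$, it suffices to prove doubly exponential growth of $\|g_k\|$.

(i) Let $\bar x=A^\dagger b\ne0$. Then $T(\bar x)$ is the soft thresholding of $\bar x$, so $\langle\bar x,\bar x-T(\bar x)\rangle>0$. As $\bar x\perp\ker A$, it follows that $\nabla g(T(\bar x))=H(T(\bar x)-\bar x)\ne0$.

Thus, as $x_0\to\bar x$, the norm $\|g_1\|$ stays bounded away from zero and $\theta_1\to\infty$. Take $\varepsilon=\delta L$ in (15). For $\theta_1$ large enough, induction gives $\|g_k\|\ge\|g_1\|$ and $\theta_{k+1}\ge\frac{1-\varepsilon}2\theta_k^2\ge2\theta_k$ for all $k\ge1$.

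(ii) Here $L=\delta=1$, $Hv=v$, and $H=\frac14I$ on the orthogonal complement of $v$. Let $c=\|v\|_1$. Since $c^2=26/17$, the all-ones vector is $\mathbf 1=c(v+4v')$ for a unit vector $v'\perp v$.

We have $x_1=\bar x-\lambda\mathbf 1$ and $\beta_1=O(\lambda^2)$. As long as $p_k=\mathbf 1$, equation (14) gives $g_k=-\lambda c\,(v+t_kv')$ for $k\ge1$, where
$$t_0=0,\quad t_1=1,\quad t_{k+1}=1+\tfrac34\big(t_k+\beta_k(t_k-t_{k-1})\big),\quad \beta_k=\frac{1+t_k^2}{1+t_{k-1}^2}\ \ (k\ge2).$$
In the first five steps the arguments of soft thresholding are $\bar x+O(\lambda)$, so $p_k=\mathbf 1$ does hold there for small $\lambda$. As $\lambda\to0$,
$$(t_2,t_3,t_4,t_5)\to(1.75,\ 3.455\ldots,\ 7.663\ldots,\ 21.322\ldots).$$

For later steps we allow arbitrary $p_k$. Let $h_k$ be the norm of the component of $g_k/(\lambda c)$ orthogonal to $v$, and let $q_k=h_k/h_{k-1}$. By (14), the component along $v$ has modulus at most $1$, and
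$$h_{k+1}\ge\tfrac34\big(h_k+\beta_k(h_k-h_{k-1})\big)-\tfrac{\sqrt{17}}4.$$
Suppose $h_{k-1}\ge7$ and $q_k\ge2.7$, as holds at $k=5$ for small $\lambda$. Then $\beta_k\ge h_k^2/(1+h_{k-1}^2)\ge0.98\,q_k^2$, and
$$q_{k+1}\ge\tfrac34\beta_k(1-1/q_k)\ge0.46\,q_k^2 .$$
Since $0.46\cdot2.7>1$, the hypotheses persist and $q_k$ grows doubly exponentially.

(iii) Let $A\in\mathbb R^{2\times(n+1)}$ have first column $(1,0)^{\mathsf T}$ and $n$ further columns $(1,1)^{\mathsf T}$. Let $b=(3,-3)^{\mathsf T}$ and $\lambda=2$. At $x=(t,0,\dots,0)$ we have $\nabla g(x)=(t-3,t,\dots,t)$. So $t=1$ gives a nondegenerate minimizer, and for $t\in[0,1]$ the map $T$ preserves the first axis and acts by $t\mapsto t+\delta(1-t)$.

Note that $\|A\|^2\le2n+1$. We show that, for one sufficiently large $n$, the run blows up whenever $\varepsilon:=\delta(2n+1)\le\frac1{20}$. This suffices. Indeed, appending to $A$ a $1\times1$ diagonal block $\sqrt{20(2n+1)}$, and to $b$ a zero, adds a coordinate that stays zero and makes $L=20(2n+1)$.

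Let $t_k$ and $\hat t_k$ be the first coordinates of $x_k$ and $y_k$, and let $K$ be the first index with $\hat t_K>1$. For $k<K$ we have $0\le t_k\le\hat t_k\le t_{k+1}\le1$. Put
$$G_k=\|g_k\|^2=(3-t_k)^2+nt_k^2\ge4,\qquad d_k=\frac{t_{k+1}-t_k}{G_k}.$$
Then $d_{-1}=0$ and $d_k=d_{k-1}+\delta(1-\hat t_k)/G_k$ for $k<K$. So $d_k$ is nondecreasing with $d_0>0$, and $K$ is finite. Also
$$1<\hat t_K\le(1+\theta_K^2)\,t_K.\tag{16}$$

We claim that $1-1/\theta_K>\sqrt{5\varepsilon}$. Suppose not. Then $\theta_K\le2$, so $t_K>\frac15$ by (16), and
$$\beta_K-1=\theta_K(\theta_K+1)(1-1/\theta_K)\le6\sqrt{5\varepsilon}.\tag{17}$$
Assume $n\ge49$, and let $J\le K$ be the first index with $t_J>n^{-1/2}$. For $k<J$ we have $G_k\le10$, $\beta_k\le\frac52$ and $\hat t_k\le\frac12$. Hence
$$d_k^2-d_{k-1}^2\ge d_k(d_k-d_{k-1})\ge\frac{\delta\,(t_{k+1}-t_k)}{200}.$$
Summing gives $d_{K-1}^2\ge d_{J-1}^2\ge\delta/(200\sqrt n)$. It follows that
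$$\beta_K-1=d_{K-1}\big[(n+1)(t_K+t_{K-1})-6\big]\ge\sqrt\varepsilon\;\frac{n/5-6}{n^{1/4}\sqrt{200(2n+1)}}.$$
The last fraction does not depend on $\delta$ and tends to infinity with $n$. For large $n$ this contradicts (17), which proves the claim.

Set $\gamma=(1-1/\theta_K)^2-5\varepsilon>0$. Since $\|g_K\|\ge\sqrt{n+1}\,t_K$, inequality (16) gives $(1+\theta_K^2)\|g_K\|\ge\sqrt{n+1}$. Whenever $(1+\theta_k^2)\|g_k\|\ge\sqrt{n+1}$ and $\theta_k\ge\theta_K$, inequality (15) yields
$$\theta_{k+1}\ge(1-\varepsilon)(1-\theta_k+\theta_k^2)-2\varepsilon(1+\theta_k^2)\ge\theta_k+(\theta_k-1)^2-5\varepsilon\theta_k^2\ge\theta_k+\gamma\theta_k^2 .$$
Both conditions therefore persist for all $k\ge K$, and $\theta_k$ grows doubly exponentially. ∎

The proof of (iii) needs a very large $n$, which we have not tried to reduce. Parts (i) and (ii) show that divergence also occurs in small, well-conditioned problems. These results are compatible with the timings in [9], which concern random matrices and include the phase before the support is identified.

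### 3.2 Non-convex $\ell_1-\ell_2$ minimization

Now let $f=\|\cdot\|_1-\|\cdot\|_2$, with the same $g$. Let $x^*$ have support $S$ with $|S|\ge2$, and put
$$\hat x=\frac{x_S^*}{\|x^*\|},\qquad W=\frac{I-\hat x\hat x^{\mathsf T}}{\|x^*\|}.$$
We assume stationarity, strict complementarity and the second-order sufficient condition:
$$\nabla_Sg(x^*)=-\lambda\big(\operatorname{sign}(x^*_S)-\hat x\big),\qquad |\nabla_jg(x^*)|<\lambda\ \ (j\notin S),\qquad \mu:=\lambda_{\min}(A_S^{\mathsf T}A_S-\lambda W)>0 .$$

**Corollary 2.** *Let $0<\delta<\min\{1/L,\|x^*\|/\lambda\}$. Then $x^*$ is regular, $\nabla g(x^*)\ne0$, and $m_*\le1-\delta\mu$. Thus Theorem 2 applies. In particular, from every starting point near $x^*$, the corrected scheme with $\phi_{\rm opt}$ converges to $x^*$ with rate at most $1-\sqrt{\delta\mu}$.*

*Proof.* By [14], if the soft thresholding $z$ of $\zeta$ at level $\delta\lambda$ is nonzero, then $\operatorname{prox}(\zeta)=z+\delta\lambda z/\|z\|$.

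At $\zeta=x^*-\delta\nabla g(x^*)$, no entry has modulus $\delta\lambda$, and $z=(1-\delta\lambda/\|x^*\|)x^*$. So $T(x^*)=x^*$, and $\operatorname{prox}$ is smooth near $\zeta$. Its Jacobian vanishes outside the $S\times S$ block, where it equals
$$I+\frac{\delta\lambda}{\|z\|}(I-\hat x\hat x^{\mathsf T})=(I-\delta\lambda W)^{-1}.$$
The nonzero eigenvalues of $M$ are therefore those of $(I-\delta\lambda W)^{-1}(I-\delta A_S^{\mathsf T}A_S)$. It follows that
$$1-m_*=\delta\min_{v\ne0}\frac{v^{\mathsf T}(A_S^{\mathsf T}A_S-\lambda W)v}{v^{\mathsf T}(I-\delta\lambda W)v}\ge\delta\mu .$$
Finally, $|S|\ge2$ implies $\operatorname{sign}(x_S^*)\neq\hat x$, so $\nabla g(x^*)\ne0$. ∎

## 4 Conclusion

The FR ratio of data-term gradients guarantees neither convergence nor local acceleration for the lasso. Formed from proximal residuals and capped at one, the same ratio gives both at a nondegenerate solution, with no additional matrix products. With the rule $\bar\theta/(2-\bar\theta)$, the local rate equals that of the best constant extrapolation, although the method knows neither the support nor the curvature on it.

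The rates proved here are asymptotic and assume a regular limit point. Two questions remain open: how many iterations pass before the limiting rate appears, and whether acceleration persists without strict complementarity.
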